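\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Compressive Ranking Problem}
\newtheorem*{gordon}{Gordon's Escape Through a Mesh Theorem}
\newtheorem*{forster}{Forster's Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Enc}{Enc}

\begin{document}

\title{Compressive ranking and the optimal dimension of single-vector retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-vector retrieval represents a document by $m$ unit vectors and compares it with a query by Chamfer similarity.
We determine how many dimensions a single vector needs to do the same job.
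At resolution $\eps$, and for all sufficiently large $m$, the answer is $m^{\Theta(1/\eps^2)}$, up to a factor logarithmic in the size of the corpus.
The best previous lower bound had exponent $\Omega_\delta(1/\eps^{2-\delta})$ and required the embedding to reproduce similarity values.
Ours applies to any embedding that merely orders documents correctly when their similarities differ by $\eps$.
For queries consisting of one vector, we show that ranking is cheaper than scoring: the exponent is $O(1/\eps)$ for the former and $\Theta(1/\eps^2)$ for the latter.
The upper bounds rest on deciding when the null space of an embedding meets a cone of differences.
\end{abstract}

\maketitle

\section{Introduction}

Retrieval systems commonly encode queries and documents as single vectors and sort the documents by inner product.
Late interaction models such as ColBERT~\cite{KZ} instead keep one vector per token, and match each query vector with its best document vector.
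They tend to retrieve better, but they are more expensive to search, and so there is considerable interest in folding the many vectors back into one~\cite{MUVERA}.
Recent work shows that this is costly if the similarity values must be reproduced~\cite{Jay,JLMW}.
However, a search engine only has to put documents in the right order.
This leads to the following question:

\begin{quote}
How many dimensions does one vector need in order to rank documents as $m$ vectors do?
\end{quote}

Bandeira, Mixon and Recht~\cite{BMR} studied a similar relaxation in compressed sensing.
They observed that two convex classes stay separable under a linear map exactly when its null space avoids the cone generated by their differences.
They called a failure an \textit{eclipse}, and they used Gaussian width to decide when eclipses are rare.
No distances or inner products need to be preserved.

We apply this idea to upper bounds for ranking, where each query has its own difference cone.
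In Section~3, we first show that if queries consist of one vector, then $m^{O(1/\eps)}\log n$ dimensions let a corpus of $n$ documents escape all of these cones at once.
We then give our main result: for queries with several vectors, some corpus suffers an eclipse under \textit{every} embedding of dimension below $m^{c/\eps^2}$.
This matches the known upper bound, up to the constant in the exponent.
In Section~4, we compare ranking with scoring, and we close the gap in the exponent that~\cite{Jay,JLMW} left open for scoring.
Section~5 lists some remaining questions, and the longer proofs are in the appendix.

\section{Our Model and Related Work}

A \textit{cloud} is a nonempty finite set of unit vectors in $\R^N$.
The \textit{Chamfer similarity} of a query cloud $Q$ and a document cloud $P$ is
\[
\Ch(Q,P):=\frac1{|Q|}\sum_{q\in Q}\max_{p\in P}\langle q,p\rangle .
\]
When $|Q|=1$, this is called maximum inner product similarity.
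A \textit{corpus} is a list of $n$ clouds, each with at most $m$ vectors.
Throughout, $m,n\geq2$ and $0<\eps\leq1$, and $C,c>0$ denote absolute constants.

An \textit{embedding} of dimension $M$ assigns vectors $u(Q),v(P)\in\R^M$ to queries and documents.
It may depend on the whole corpus, and we assume nothing about its norms, precision or computability.
The embedding \textit{$\eps$-scores} a query $Q$ if $|\langle u(Q),v(P)\rangle-\Ch(Q,P)|\leq\eps$ for every document $P$.
It \textit{$\eps$-ranks} $Q$ if all documents $P,P'$ satisfy
\[
\Ch(Q,P)\geq\Ch(Q,P')+\eps
\qquad\Longrightarrow\qquad
\langle u(Q),v(P)\rangle>\langle u(Q),v(P')\rangle .
\]
An embedding that $(\eps/3)$-scores a query also $\eps$-ranks it.

\begin{problem}
Given $m$, $n$ and $\eps$, find the smallest $M$ such that every corpus has an embedding of dimension $M$ that $\eps$-ranks all queries.
\end{problem}

Most of what is known concerns the scoring version of this problem.
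The MUVERA construction~\cite{MUVERA}, as discussed in~\cite{Jay,JLMW}, gives dimension $m^{O(1/\eps^2)}$ up to a factor logarithmic in the size of the data set.
Jayaram~\cite{Jay} proved a lower bound of $(\eps^2m)^{\Omega(1/\eps)}$.
Jayaram, Lin, Mirrokni and Woodruff~\cite{JLMW} improved this to $m^{\Omega_\delta(1/\eps^{2-\delta})}$ for every fixed $\delta>0$, provided that $m$ is at least a suitable power of $1/\eps$.
Their loss of $\delta$ is inherited from Sherstov's bound on the approximate degree of constant-width DNF formulas~\cite{SheDNF}.
Both lower bounds use approximate rank, and so they do not apply to embeddings that only preserve order.

For ranking, the connection with sign-rank was emphasized by Weller, Boratko, Naim and Lee~\cite{WBNL}, and the tradeoff between dimension and margin is studied in~\cite{BBKP}.
The closest result is that of Agarwal, Agrawal, Basu, Garg and Shiragur~\cite{AABGS}, who use the Minsky--Papert function to separate single vectors from multiple vectors exponentially.
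By the upper bound above, such a separation needs similarity gaps that vanish as the instance grows.
In the next section, we find the correct exponent at every fixed small resolution.

\section{Theoretical Results}

Let $V$ be the $M\times n$ matrix whose columns are $v(P_1),\ldots,v(P_n)$.
Define the \textit{difference cone} $\mathcal C_Q\subseteq\R^n$ to be the convex cone generated by those $e_i-e_j$ for which $\Ch(Q,P_i)\geq\Ch(Q,P_j)+\eps$.
No convex combination of these generators is zero, and so the separating hyperplane theorem gives
\[
\text{some choice of $u(Q)$ $\eps$-ranks $Q$}
\qquad\Longleftrightarrow\qquad
\operatorname{Null}(V)\cap\mathcal C_Q=\{0\}.
\]
Thus, however nonlinear the document encoder may be, its success is a question about one subspace and a family of cones.
For upper bounds, we use the following result of Gordon~\cite{Gordon}, in a form that follows from the statement in~\cite[Section~3]{BMR}.

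\begin{gordon}
Let $S$ be a nonempty closed subset of the unit sphere in $\R^d$, and put $W(S):=\E\sup_{z\in S}\langle z,g\rangle$, where $g$ is standard Gaussian.
If $M>W(S)^2+1$, then with positive probability, the null space of an $M\times d$ standard Gaussian matrix misses $S$.
\end{gordon}

\begin{corollary}\label{cor.compress}
Let $v_1,\ldots,v_n$ have norm at most $R$ in a Hilbert space, and let $0<\tau\leq R$.
There is a linear map $G$ from their span to $\R^M$, with $M\leq C(R/\tau)^2\log n$, such that for every $u$ with $\|u\|\leq1$:
\begin{itemize}
\item[(a)] some $u'\in\R^M$ satisfies $\langle u',Gv_i\rangle>\langle u',Gv_j\rangle$ whenever $\langle u,v_i-v_j\rangle\geq2\tau$;
\item[(b)] some $u''\in\R^M$ satisfies $|\langle u'',Gv_i\rangle-\langle u,v_i\rangle|\leq\tau$ for all $i$.
\end{itemize}
\end{corollary}

The underlying estimate is classical~\cite{CP}, and a proof is given in the appendix.
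The number of queries plays no role, since the new query vector is chosen after the projection.

\subsection{The case of one query vector}

For ranking, we may replace a maximum by a sum of exponentials.
This distorts the similarity values enormously, but it keeps the difference cones narrow enough to escape.

\begin{theorem}\label{thm.one}
Every corpus has an embedding of dimension at most $C(2m)^{4/\eps}\log n$ that $\eps$-ranks all queries consisting of one vector.
\end{theorem}

\begin{proof}
Put $t:=\log(2m)/\eps$.
The Gaussian kernel provides unit vectors $\phi(p)$ in a Hilbert space with $\langle\phi(q),\phi(p)\rangle=e^{t(\langle q,p\rangle-1)}$.
Let $v(P):=\sum_{p\in P}\phi(p)$, which has norm at most $m$.
If $\alpha:=\Ch(\{q\},P')$ and $\Ch(\{q\},P)\geq\alpha+\eps$, then
\[
\langle\phi(q),v(P)-v(P')\rangle\geq e^{t(\alpha-1)}(e^{t\eps}-m)\geq me^{-2t}.
\]
Now apply Corollary~\ref{cor.compress}(a) with $R=m$ and $\tau=me^{-2t}/2$.
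\end{proof}

\subsection{The case of many query vectors}

The distortion used above does not commute with averaging over query vectors.
For general queries, we therefore fall back on scoring.
The exponent in the next result is that of~\cite{MUVERA}; we include a proof that covers all queries simultaneously.

\begin{proposition}\label{prop.upper}
Every corpus has an embedding of dimension at most $m^{C/\eps^2}\log n$ that $\eps$-scores and $\eps$-ranks all queries.
\end{proposition}

Our main result is that this exponent cannot be improved, even for ranking.

\begin{theorem}\label{thm.main}
There is an absolute constant $c>0$ with the following property.
For every $\eps\leq1/6$, there is $K=K(\eps)$ such that for every $m\geq K$, there exist
\begin{itemize}
\item a corpus of at most $m^K$ documents, each with at most $m$ unit vectors in $\R^m$, and
\item at most $m^K$ queries, each with at most $K$ unit vectors,
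\end{itemize}
for which every embedding that $\eps$-ranks these queries has dimension $M\geq m^{c/\eps^2}$.
\end{theorem}

The proof is in the appendix.
It has three ingredients, which we describe here.

The first is a combinatorial model of maximum inner product.
Let $\Sigma$ be a finite alphabet.
A \textit{term} of width $w$ is a set $T\subseteq[k]$ of size $w$ together with targets $\sigma\in\Sigma^T$.
A \textit{matching score} of length $k$ and width $w$ is a function $h\colon\Sigma^k\to[0,1]$ of the form
\[
h(z)=\max_{(T,\sigma)\in\mathcal T}\frac1w\,\#\{i\in T:z_i=\sigma_i\},
\]
where $\mathcal T$ is a nonempty family of terms of width $w$.
A function on $\Sigma^k$ has \textit{degree} at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates.
Let $\deg_\eta(h)$ be the least degree of a function $f$ with $\|f-h\|_\infty\leq\eta$.

\begin{proposition}\label{prop.degree}
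There is an absolute constant $c_0>0$ such that for every real $J\geq1$, some matching score satisfies
\[
J/2\leq k/w\leq J
\qquad\text{and}\qquad
\deg_{1/4}(h)\geq c_0k.
\]
\end{proposition}

In other words, the degree can be linear in $k$ even though each term reads an arbitrarily small fraction of the input.
Our proof follows the amplification scheme of Bun and Thaler~\cite{BT} and Sherstov~\cite{SheDNF}, which alternates an encoding step with a layer of disjunctions on sparse inputs.
The new point is that we track the \textit{fraction} of a term that is matched.
The width may then grow freely, since only $k/w$ matters, and we can arrange for the total loss over all rounds to be an absolute constant.

The second ingredient turns inapproximability into an eclipse.
For $H\colon\Sigma^\ell\to[0,1]$, the cone dual to its difference cone at resolution $1/6$ is
\[
\mathcal C_H^*:=\big\{g\colon\Sigma^\ell\to\R\ :\ g(z)\geq g(z')\text{ whenever }H(z)\geq H(z')+\tfrac16\big\}.
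\]
We say that $H$ is \textit{eclipsed below degree $D$} if every member of $\mathcal C_H^*$ of degree less than $D$ is constant.

\begin{lemma}\label{lem.average}
Let $h\colon\Sigma^k\to[0,1]$ have $D:=\deg_{1/4}(h)\geq1$.
For all sufficiently large $r$, the function $H(z^1,\ldots,z^r):=\frac1r\sum_{i=1}^rh(z^i)$ on $\Sigma^{rk}$ is eclipsed below degree $D$.
\end{lemma}

This is a variant of the gap-majority argument of Bouland, Chen, Holden, Thaler and Vasudevan~\cite{BCHTV}.
It is the only step that needs more than one query vector.

The third ingredient passes from low-degree features to arbitrary ones.
Following the pattern matrix method~\cite{ShePM}, we take documents to be arrays $x\in\Sigma^{\ell\times B}$ and queries to be pointers $j\in[B]^\ell$.
The pointer selects the string $x_j:=(x_{1,j_1},\ldots,x_{\ell,j_\ell})$.

\begin{proposition}\label{prop.transfer}
Let $|\Sigma|$ be a power of two.
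Suppose $H\colon\Sigma^\ell\to[0,1]$ is eclipsed below degree $D\geq1$, and $\max H-\min H\geq1/2$.
For all sufficiently large $B$, there is a list $X$ of at most $(2\ell B)^{2D\ell}$ arrays with the following property.
If $u\colon[B]^\ell\to\R^M$ and $v\colon X\to\R^M$ satisfy
\begin{equation}\label{eq.rank}
H(x_j)\geq H(x'_j)+\tfrac16
\quad\Longrightarrow\quad
\langle u(j),v(x)\rangle>\langle u(j),v(x')\rangle
\end{equation}
for all $j\in[B]^\ell$ and $x,x'\in X$, then $M+1>B^{D/3}$.
\end{proposition}

Razborov and Sherstov~\cite{RS} combined pattern matrices with Forster's theorem~\cite{Forster} to bound sign-rank, and they needed a dual witness that is spread over almost all inputs.
We use the same two tools, but we need no such hypothesis.
The reason is that a ranking traps the scores of middling documents between those of the best and the worst.

To see how the exponent arises, note that a query with $k$ equal coordinates and a document vector with $w$ equal coordinates can have inner product $\sqrt{w/k}$.
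We therefore take $k/w\approx1/\eps^2$.
A document will need $m\approx B^w$ vectors, and the dimension will be at least $B^{\Omega(k)}=m^{\Omega(k/w)}$.

\section{Ranking versus scoring}

The lower bounds of~\cite{JLMW} concern scoring for queries with one vector.
Theorem~\ref{thm.main} also determines the exponent in that setting.

\begin{corollary}\label{cor.score}
For every $\eps\leq1/18$ and all sufficiently large $m$, there are a corpus and a set of one-vector queries, both of size $m^{O_\eps(1)}$, such that every embedding that $\eps$-scores these queries has dimension at least $m^{c/(9\eps^2)}$.
\end{corollary}

\begin{proof}
Take the instance of Theorem~\ref{thm.main} at resolution $3\eps$, and split its queries into single vectors.
If an embedding $\eps$-scores all of these, then $u(Q):=|Q|^{-1}\sum_{q\in Q}u(\{q\})$ $\eps$-scores $Q$, and hence $3\eps$-ranks it.
\end{proof}

The following table gives the resulting order of $\log M/\log m$ for the worst corpus with $n\leq2^m$, when $\eps$ is small and $m$ is sufficiently large.
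\[
\begin{array}{l|cc}
&\text{one query vector}&\text{arbitrary queries}\\\hline
\text{scoring}&\Theta(1/\eps^2)&\Theta(1/\eps^2)\\
\text{ranking}&O(1/\eps)&\Theta(1/\eps^2)
\end{array}
\]
The first column shows that avoiding an eclipse can be far cheaper than preserving values.
It also shows that Theorem~\ref{thm.main} is false for one-vector queries.

More generally, consider queries with exactly $r$ vectors.
Replace such a query by the single vector $r^{-1/2}(q_1,\ldots,q_r)$, and replace $P$ by the cloud $\{r^{-1/2}(p_1,\ldots,p_r):p_i\in P\}$.
This preserves Chamfer similarity, and so Theorem~\ref{thm.one} ranks these queries in dimension $m^{O(r/\eps)}\log n$.
Ranking therefore keeps its advantage as long as $r\ll1/\eps$.

\section{Future work}

Our lower bounds fix $\eps$ and let $m$ grow.
The constant $c$ is very small, and we have not estimated $K(\eps)$.
In particular, we do not improve on~\cite{JLMW} when $m$ is only polynomial in $1/\eps$, and it would be interesting to know the exact order in that range.

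We also do not know whether the exponent in Theorem~\ref{thm.one} is optimal.
More generally, one could ask how the ranking exponent depends on the number of query vectors.

Finally, the query vectors in Corollary~\ref{cor.compress} come from a linear program involving the whole corpus.
A practical version of Theorem~\ref{thm.one} would need a cheaper way to produce them.

\section{Appendix: Proofs}

\subsection{Proof of Corollary~\ref{cor.compress}}

Let $A$ be the set of points of $\operatorname{conv}\{\pm v_i\}$ with norm at least $\tau$, and put $S:=\{x/\|x\|:x\in A\}$.
If $S$ is nonempty, then
\[
W(S)\leq\tau^{-1}\,\E\max_i|\langle g,v_i\rangle|\leq(R/\tau)\sqrt{2\log(2n)}.
\]
By Gordon's theorem, some $G$ of the stated dimension has a null space that misses $A$.

For (a), the convex hull of the relevant vectors $(v_i-v_j)/2$ lies in $A$, since each of its points has inner product at least $\tau$ with $u$.
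Its image under $G$ is compact, convex and avoids the origin.
Strict separation gives $u'$.

For (b), let $Y:=\{y\in\R^n:\sum_iy_iGv_i=0\}$.
Every $y\in Y$ satisfies $\|\sum_iy_iv_i\|\leq\tau\|y\|_1$.
By Hahn--Banach, the functional $y\mapsto\sum_iy_i\langle u,v_i\rangle$ on $Y$ is represented by some $\zeta\in\R^n$ with $\|\zeta\|_\infty\leq\tau$.
The vector $(\langle u,v_i\rangle-\zeta_i)_i$ is orthogonal to $Y$, and so it equals $(\langle u'',Gv_i\rangle)_i$ for some $u''$.
\qed

\subsection{Proof of Proposition~\ref{prop.upper}}

It suffices to treat scoring, since we may then replace $\eps$ by $\eps/3$.
As in~\cite{MUVERA}, we use random hyperplane hashing~\cite{Charikar}.
Let $\Gamma$ be a $k\times N$ standard Gaussian matrix with $k:=\lceil20\log(2m)/\eps^2\rceil$.
For $b,b'\in\{\pm1\}^k$, let $\theta(b,b')$ be the fraction of coordinates in which they differ.
In the Hilbert space of functions of $(\Gamma,b)$ with inner product $\E_\Gamma\sum_b$, define
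\[
u_q(\Gamma,b):=\mathbf 1[b=\operatorname{sign}\Gamma q],
\qquad
v_P(\Gamma,b):=\max_{p\in P}\cos\big(\pi\,\theta(b,\operatorname{sign}\Gamma p)\big).
\]
Then $\|u_q\|=1$ and $\|v_P\|\leq2^{k/2}$.
The variable $\theta(\operatorname{sign}\Gamma q,\operatorname{sign}\Gamma p)$ is an average of $k$ independent Bernoulli variables with mean $\arccos(\langle q,p\rangle)/\pi$.
The subgaussian maximal inequality gives
\[
\Big|\langle u_q,v_P\rangle-\max_{p\in P}\langle q,p\rangle\Big|\leq\pi\sqrt{\frac{\log(2m)}{2k}}\leq\frac\eps2 .
\]
Average $u_q$ over $q\in Q$, and apply Corollary~\ref{cor.compress}(b) with $R=2^{k/2}$ and $\tau=\eps/2$.
\qed

\subsection{Proof of Proposition~\ref{prop.degree}}

We use the extremal property of the Chebyshev polynomial $T_d$: a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_d(|x|)\leq(2|x|)^d$ whenever $|x|\geq1$.
Our first lemma gives two distributions that are almost always $0$ and $1$, respectively, but share many moments.
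Similar pairs appear in lower bounds for support estimation~\cite{WY}.

\begin{lemma}\label{lem.moments}
For every integer $s\geq1$ and $0<\xi\leq1$, there are probability measures $\nu_0,\nu_1$ on $[0,2s^2/\xi]$ that have equal moments up to order $s$, have mean at most $12$, and satisfy $\nu_b(\{b\})\geq1-12\xi$ for $b=0,1$.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial of degree at most $s$ with $|f(x)|\leq1+x$ on $[0,s^2+1]$.
Then the polynomial $(f(x)-f(0))/x$ is bounded by $3$ on $[1,s^2+1]$.
On $[0,1]$, it is therefore bounded by $3T_s(1+2/s^2)\leq3\cosh2<12$.
Hence $|f(\xi)-f(0)|\leq12\xi$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\psi$ on $[0,s^2+1]$ such that $\int(1+x)\,d|\psi|\leq12\xi$ and $f(\xi)-f(0)=\int f\,d\psi$ for every polynomial $f$ of degree at most $s$.
Thus $\delta_0+\psi_+$ and $\delta_\xi+\psi_-$ have equal moments of orders $0,\ldots,s$.
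Their common mass lies in $[1,1+12\xi]$, and their common first moment is at most $12\xi$.
Normalize both, and dilate by $1/\xi$.
\end{proof}

The next lemma is one round of amplification.

\begin{lemma}\label{lem.step}
Let $a\geq128$ be a power of two, and let $9/a<\eta\leq1$.
For every matching score $h$ of length $k$ and width $w$, there is a matching score $h'$ of length $k'$ and width $w'$ such that
\[
\frac{k'}{w'}=a^4\,\frac kw
\qquad\text{and}\qquad
\frac{\deg_{\eta-9/a}(h')}{k'}\geq\min\bigg\{a\,\frac{\deg_\eta(h)}k,\ a^{-18}\bigg\}.
\]
\end{lemma}

\begin{proof}
Let $\F$ be the field with $a^2$ elements.
Let $t$ be an integer that is sufficiently large in terms of $a$, $k$ and the alphabet $\Sigma$ of $h$.
Put $L:=at$, and identify $\Sigma$ with a subset of $\F^t$.

\smallskip\noindent\textit{Step 1: A code.}
There is a linear map $\Enc\colon\F^t\times\F^{2t}\to\F^L$ such that
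\begin{itemize}
\item[(i)] for fixed $\sigma$ and uniformly random $\rho$, any $t$ letters of $\Enc(\sigma,\rho)$ are independent and uniform;
\item[(ii)] the images of distinct inputs agree in fewer than $6t$ letters.
\end{itemize}
This is the usual construction of secret sharing from a random linear code~\cite{CCGHV}.
Indeed, (i) holds if every $t$ coordinate functionals are linearly independent on $\{0\}\times\F^{2t}$, and (ii) holds if no nonzero input has $6t$ zero letters.
For a uniformly random linear map, the two failure probabilities are at most
\[
\binom Lt|\F|^{t}|\F|^{-2t}\leq(e/a)^t
\qquad\text{and}\qquad
|\F|^{3t}\binom L{6t}|\F|^{-6t}\leq(e/6)^{6t},
\]
whose sum is less than $1$.

\smallskip\noindent\textit{Step 2: The new score.}
Call the pairs $(i,l)\in[k]\times[L]$ \textit{slots}, and call the members of $\Omega:=[k]\times[L]\times\F$ \textit{tokens}.
The new alphabet is $\Omega$ together with a blank symbol.
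Put $k':=a^4kL$ and $w':=wL$.
For a string $y$ of length $k'$, define
\[
h'(y):=\max\ \frac1{wL}\,\#\big\{(i,l)\in T\times[L]:\text{the token }(i,l,\Enc(\sigma_i,\rho_i)_l)\text{ occurs in }y\big\},
\]
where the maximum is over all terms $(T,\sigma)$ of $h$ and all $(\rho_i)_{i\in T}$.
This is a matching score of width $w'$: its terms place these $wL$ distinct tokens in distinct positions, in every possible way.

Let $f'$ have degree $d$ and satisfy $\|f'-h'\|_\infty\leq\eta-9/a$.
We may assume $d\leq a^{-18}k'$.
We will construct $f$ of degree at most $d/(a^6t)$ with $\|f-h\|_\infty\leq\eta$.
Since $k'=a^5kt$, this gives $d/k'\geq a\deg_\eta(h)/k$, as required.

\smallskip\noindent\textit{Step 3: The function $f$.}
For $\lambda\in[0,\infty)^\Omega$, write $|\lambda|:=\sum_o\lambda_o$.
If $|\lambda|\leq1$, draw the letters of $y$ independently, taking token $o$ with probability $\lambda_o$ and the blank with probability $1-|\lambda|$.
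Then $\Phi(\lambda):=\E f'(y)$ is a polynomial in $\lambda$ of total degree at most $d$, and we use this polynomial for all $\lambda$.
Since $|f'|\leq2$, the extremal property along the ray through $\lambda$ gives
\begin{equation}\label{eq.growth}
|\Phi(\lambda)|\leq2(4|\lambda|)^d\leq2e^{2d|\lambda|}\qquad\text{when }|\lambda|>1.
\end{equation}

Take $\nu_0,\nu_1$ from Lemma~\ref{lem.moments} with $s=a^6$ and $\xi=a^{-4}$.
They are supported on $[0,U]$, where $U:=2a^{16}$.
Given $z\in\Sigma^k$, choose $\rho_1,\ldots,\rho_k$ independently and uniformly, and call $(i,l,\Enc(z_i,\rho_i)_l)$ the \textit{intended} token of slot $(i,l)$.
Let $b_o$ be $1$ if $o$ is intended and $0$ otherwise.
Draw $Z_o\sim\nu_{b_o}$ independently, and put
\[
\lambda_o:=aZ_o/k',\qquad f(z):=\E\,\Phi(\lambda).
\]

\smallskip\noindent\textit{Step 4: The degree of $f$.}
Consider one monomial of $\Phi$, and condition on the $\rho_i$.
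Since the moments match, its expectation depends on $b_o$ only if $\lambda_o$ has exponent greater than $s$.
It is therefore a function of the codeword letters in a fixed set of at most $d/s$ slots.
Now average over the $\rho_i$.
By (i), the result depends on $z_i$ only if more than $t$ of these slots have first index $i$.
Thus $f$ has degree at most $d/(st)$.

\smallskip\noindent\textit{Step 5: The error when $|\lambda|>1$.}
Put $A:=k'/(aU)$, so that $A|\lambda|=\sum_oZ_o/U$ and $d\leq2A/a\leq A/4$.
Since $e^x\leq1+2x$ on $[0,1]$ and $|\Omega|=k'/a^2$,
\[
\E e^{A|\lambda|}\leq(1+24/U)^{|\Omega|}\leq e^{24A/a}\leq e^{A/4}.
\]
When $|\lambda|>1$, \eqref{eq.growth} gives $|\Phi(\lambda)-h(z)|\leq3e^{A|\lambda|/2}\leq3e^{A|\lambda|-A/2}$.
This event therefore contributes at most $3e^{-A/4}$ to $\E|\Phi(\lambda)-h(z)|$.

\smallskip\noindent\textit{Step 6: The error when $|\lambda|\leq1$.}
Call a slot \textit{regular} if $Z_o=b_o$ for all $a^2$ of its tokens.
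Given the $\rho_i$, slots are irregular independently, each with probability at most $12/a^2\leq1/(2a)$.
By Chebyshev's inequality, a given $i$ has more than $L/a$ irregular slots with probability at most $4a^2/L$.

Now condition also on $\lambda$, with $|\lambda|\leq1$, and draw $y$.
In a regular slot, no unintended token occurs in $y$, and the intended token is absent with probability $(1-a/k')^{k'}\leq e^{-a}\leq1/(2a)$.
These absences are pairwise negatively correlated, because $1-2a/k'\leq(1-a/k')^2$.
Thus a given $i$ has more than $L/a$ of them with probability at most $4a^2/L$.

Suppose neither exception occurs for any $i$.
Then for each $i$, in all but $2L/a$ slots, the intended token is the one and only token that occurs in $y$.
Taking an optimal term for $z$ together with the true $\rho_i$ shows that $h'(y)\geq h(z)-2/a$.
Conversely, in any term, an index $i$ with $\sigma_i\neq z_i$ accounts for at most $6t+2L/a=8L/a$ matches, by (ii).
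Hence $h'(y)\leq h(z)+8/a$.

Combining Steps 5 and 6, every $z$ satisfies
\[
|f(z)-h(z)|\leq\Big(\eta-\frac9a\Big)+\frac8a+\frac{8a^2k}L+3e^{-A/4}.
\]
Both $L$ and $A$ tend to infinity with $t$.
The right-hand side is therefore at most $\eta$ for large $t$, and the choice of $t$ does not depend on $f'$.
\end{proof}

To prove Proposition~\ref{prop.degree}, put $a_i:=2^{17+i}$ for $i\geq1$, so that
\begin{equation}\label{eq.schedule}
a_i\cdot a_{i+1}^{-18}\geq a_i^{-18}.
\end{equation}
Let $I\geq0$ be the largest integer with $(a_1\cdots a_I)^4\leq J$, and put $k_0:=\lfloor J/(a_1\cdots a_I)^4\rfloor$.
Then $1\leq k_0\leq a_{I+1}^4$.
Start with the matching score $h(z)=z_1$ on $\{0,1\}^{k_0}$.
It has width $1$, and $\deg_{1/3}(h)/k_0=1/k_0\geq a_{I+1}^{-18}$.

Apply Lemma~\ref{lem.step} with $a=a_I,a_{I-1},\ldots,a_1$, in this order.
By \eqref{eq.schedule}, the ratio of approximate degree to length is at least $a_i^{-18}$ after the round that uses $a_i$.
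The error parameter never falls below $1/3-9\sum_{i\geq1}a_i^{-1}>1/4$.
The final score therefore has $\deg_{1/4}(h)\geq c_0k$ with $c_0:=a_1^{-18}$, and $k/w=k_0(a_1\cdots a_I)^4\in[J/2,J]$.
\qed

\subsection{Proof of Lemma~\ref{lem.average}}

The uniform distance from $h$ to the functions of degree less than $D$ exceeds $1/4$.
By duality, some signed measure $\psi$ of total variation norm $1$ annihilates these functions and has $\int h\,d\psi>1/4$.
Since $\psi$ annihilates constants, $2\psi_-$ and $2\psi_+$ are probability measures.
Mix each with the uniform distribution, giving the latter weight $1/5$, and call the results $\mu_0$ and $\mu_1$.
They have full support, their marginals on any set of fewer than $D$ coordinates agree, and $\int h\,d\mu_1-\int h\,d\mu_0>2/5$.

Write $\E_b$ for expectation under $\mu_b^{\otimes r}$, and let $A_b$ be the set where $|H-\int h\,d\mu_b|\leq1/10$.
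By Hoeffding's inequality, the complement of $A_b$ has $\mu_b^{\otimes r}$-measure at most $\delta:=2e^{-r/50}$.
Also, $H(z)\geq H(z')+1/5$ for all $z\in A_1$ and $z'\in A_0$.

Let $g\in\mathcal C_H^*$ have degree less than $D$.
After subtracting a constant, we have $g\geq0$ on $A_1$ and $g\leq0$ on $A_0$.
Since $\E_1g=\E_0g$,
\begin{equation}\label{eq.small}
\E_1|g|\leq\E_1g+2\delta\|g\|_\infty=\E_0g+2\delta\|g\|_\infty\leq3\delta\|g\|_\infty.
\end{equation}
Choose an orthonormal basis of $L^2(\mu_1)$ that contains the constant $1$, and let $\Lambda\geq1$ bound all of its members.
Then $g$ lies in the span of the tensor products with fewer than $D$ nonconstant factors.
There are at most $(r|\Sigma|^k)^D$ of these, and each is bounded by $\Lambda^D$.
By Cauchy--Schwarz and \eqref{eq.small},
\[
\|g\|_\infty^2\leq(r|\Sigma|^k\Lambda^2)^D\,\E_1g^2\leq3\delta\,(r|\Sigma|^k\Lambda^2)^D\,\|g\|_\infty^2.
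\]
The coefficient on the right tends to $0$ as $r\to\infty$, and so $g=0$ for large $r$.
\qed

\subsection{Proof of Proposition~\ref{prop.transfer}}

We use the following result from~\cite{Forster}.

\begin{forster}
Let $y_1,\ldots,y_n\in\R^d$ with $n\geq d$, and suppose any $d$ of them are linearly independent.
There is an invertible matrix $A$ such that the unit vectors $\hat y_i:=Ay_i/\|Ay_i\|$ satisfy $\frac1n\sum_i\hat y_i\hat y_i^\top=\frac1dI$.
\end{forster}

In this proof, implicit constants may depend on $\Sigma$, $\ell$, $D$ and $H$, but not on $B$.
Norms of functions on $X$ or $\Sigma^\ell$ refer to the uniform probability measure.

\smallskip\noindent\textit{Step 1: The arrays.}
Take a field $\F$ of characteristic two with $\ell B\leq|\F|\leq2\ell B$, and label the $\ell B$ cells by distinct members of $\F$.
For large $B$, there is a map $\F\to\Sigma$ with fibers of equal size.
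For each polynomial over $\F$ of degree less than $2D\ell$, form an array by evaluating at the labels and applying this map.
Let $X$ be the resulting list.
For uniformly random $x\in X$, any $2D\ell$ cells are independent and uniform.

Suppose, for a contradiction, that \eqref{eq.rank} holds with $d:=M+1\leq B^{D/3}$.

\smallskip\noindent\textit{Step 2: Reweighting the documents.}
Since \eqref{eq.rank} consists of finitely many strict inequalities, we may perturb $v$ so that any $d$ of the vectors $(v(x),1)\in\R^d$ are linearly independent.
As $|X|\geq d$, Forster's theorem applies to these vectors.
Let $\beta(x)>0$ be proportional to $1/\|A(v(x),1)\|$, with $\E\beta=1$, and consider the $d$-dimensional space
\[
\mathcal V:=\big\{x\mapsto\beta(x)(\langle u,v(x)\rangle-\tau):u\in\R^M,\ \tau\in\R\big\}.
\]
Its members are the linear functionals of Forster's unit vectors, and so each $f\in\mathcal V$ has $\|f\|_\infty\leq\sqrt d\|f\|_2$.
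Since $\|f\|_2^2\leq\|f\|_\infty\|f\|_1$ and $\beta\in\mathcal V$, we obtain
\begin{equation}\label{eq.flat}
\|f\|_2\leq\sqrt d\,\|f\|_1\quad\text{for all }f\in\mathcal V,
\qquad\text{and}\qquad
\|\beta\|_\infty\leq d.
\end{equation}
Write $\E_\beta$ for expectation with respect to the density $\beta$.

\smallskip\noindent\textit{Step 3: Choosing a query.}
For a pointer $j$, define $(R_jf)(z):=\E[f(x)\mid x_j=z]$.
Let $\Pi$ be the orthogonal projection of $L^2(\Sigma^\ell)$ whose kernel consists of the functions of degree less than $D$.
We claim that some $j$ satisfies both
\begin{equation}\label{eq.good}
\|\Pi R_jf\|_2\leq\sqrt{3dB^{-D}}\,\|f\|_2\quad\text{for all }f\in\mathcal V,
\qquad\text{and}\qquad
\|R_j\beta-1\|_2=O(B^{-1/3}).
\end{equation}
It suffices to show that each holds with probability at least $2/3$ for uniformly random $j$.

For the first, fix an orthonormal basis of $L^2(\Sigma)$ containing $1$.
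Call a product $\chi$ of nonconstant basis functions on distinct cells a \textit{character}.
The characters on at most $\ell$ cells are orthonormal in $L^2(X)$.
The quantity $\|\Pi R_jf\|_2^2$ is the sum of $\langle f,\chi\rangle^2$ over the characters that use at least $D$ cells, all selected by $j$.
A given character is included with probability at most $B^{-D}$.
If $f_1,\ldots,f_d$ is an orthonormal basis of $\mathcal V$, then Bessel's inequality gives $\E_j\sum_i\|\Pi R_jf_i\|_2^2\leq dB^{-D}$.
Now apply Markov's inequality, and bound the operator norm by the Hilbert--Schmidt norm.

For the second, fix $j$, and let $j+i$ denote the pointer obtained by adding $i$ to every coordinate, modulo $B$.
These $B$ pointers select disjoint sets of cells.
Let $\phi_i$ be the function $\operatorname{sign}(R_{j+i}\beta-1)$ minus its mean, and put $Y(x):=\sum_{i=1}^B\phi_i(x_{j+i})$.
For uniform $x$, the summands are centered, bounded by $2$ and $2D$-wise independent, and so $\E Y^{2D}=O(B^D)$.
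By Jensen's inequality and \eqref{eq.flat},
\[
\sum_{i=1}^B\|R_{j+i}\beta-1\|_1=\E_\beta Y\leq\big(d\,\E Y^{2D}\big)^{1/(2D)}=O(B^{2/3}).
\]
Averaging over $j$ gives $\E_j\|R_j\beta-1\|_1=O(B^{-1/3})$.
Markov's inequality and the equivalence of norms on $\R^{\Sigma^\ell}$ complete the proof of the claim.
Fix a pointer $j$ that satisfies \eqref{eq.good}.

\smallskip\noindent\textit{Step 4: A member of the dual cone.}
Let $z^+$ and $z^-$ maximize and minimize $H$, and let $\theta$ be the midpoint of their values.
Call $x$ \textit{high} if $H(x_j)\geq\theta+1/12$, and \textit{low} if $H(x_j)\leq\theta-1/12$.
By \eqref{eq.rank}, there is $\tau$ such that $s(x):=\langle u(j),v(x)\rangle-\tau$ is positive on high arrays and negative on low ones.
Define
\[
g(z):=\E_\beta[s(x)\mid x_j=z].
\]
Then $g\in\mathcal C_H^*$ by \eqref{eq.rank}, and $g(z^+)>0>g(z^-)$.
Rescale $s$ so that $\|g\|_\infty=1$.

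We claim that $\E_\beta[\,|s(x)|\mid x_j=z]\leq1$ for every $z$.
If the arrays with $x_j=z$ are high or low, then $s$ has constant sign on them, and this expectation is $|g(z)|$.
Otherwise, since $H(z^+)-H(z^-)\geq1/2$, we have
\[
H(z^-)+\tfrac16\leq H(z)\leq H(z^+)-\tfrac16.
\]
In this case \eqref{eq.rank} gives $g(z^-)<s(x)<g(z^+)$ whenever $x_j=z$, which proves the claim.

Consequently, $f:=\beta s\in\mathcal V$ has $\|f\|_1\leq1$.
Also, $R_jf=g\cdot R_j\beta$.
By \eqref{eq.flat} and \eqref{eq.good},
\begin{equation}\label{eq.close}
\|\Pi g\|_2\leq\|\Pi R_jf\|_2+\|R_j\beta-1\|_2\leq\sqrt3\,dB^{-D/2}+O(B^{-1/3})=O(B^{-1/6}).
\end{equation}
On the other hand, $g$ belongs to the compact set
\[
\big\{g\in\mathcal C_H^*:\|g\|_\infty=1,\ g(z^+)\geq0\geq g(z^-)\big\},
\]
which does not depend on $B$ and contains no constant function.
Since $H$ is eclipsed below degree $D$, the function $\|\Pi g\|_2$ has a positive minimum on this set.
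This contradicts \eqref{eq.close} for large $B$.
\qed

\subsection{Proof of Theorem~\ref{thm.main}}

Apply Proposition~\ref{prop.degree} with $J:=1/(36\eps^2)$ to obtain a matching score $h$ with terms $\mathcal T$.
Add unused symbols so that $|\Sigma|$ is a power of two; this cannot decrease $D:=\deg_{1/4}(h)\geq c_0k$.
Take $r$ and $H$ from Lemma~\ref{lem.average}, and put $\ell:=rk$.
Since no constant approximates $h$ to within $1/4$, we have $\max H-\min H>1/2$.
All of these objects depend only on $\eps$.

For large $m$, put $B:=\lfloor m^{1/(2w)}\rfloor$, and take $X$ from Proposition~\ref{prop.transfer}.
We realize arrays and pointers as clouds by a block encoding similar to that of~\cite{JLMW}.
Index the $\ell$ rows by $(\alpha,i)\in[r]\times[k]$.
Take orthonormal vectors $e_{\alpha,i,b}$, one for each cell, and one further orthonormal vector $e_0$.
The query $Q_j$ consists of the $r$ unit vectors
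\[
q_\alpha:=\frac1{\sqrt k}\sum_{i=1}^ke_{\alpha,i,j_{\alpha,i}},\qquad\alpha\in[r].
\]
For each $\alpha\in[r]$, $(T,\sigma)\in\mathcal T$ and $b\in[B]^T$, the document $P_x$ contains the vector
\[
p:=\gamma e_0+\frac1{\sqrt w}\sum_{i\in T\,:\,x_{\alpha,i,b_i}=\sigma_i}e_{\alpha,i,b_i},
\]
where $\gamma\geq0$ is chosen so that $\|p\|=1$.
This vector is orthogonal to $q_{\alpha'}$ for $\alpha'\neq\alpha$, while
\[
\langle q_\alpha,p\rangle=\frac1{\sqrt{kw}}\,\#\{i\in T:b_i=j_{\alpha,i}\text{ and }x_{\alpha,i,b_i}=\sigma_i\}.
\]
For each term, this is largest when $b$ agrees with $j$.
Maximizing over terms and averaging over $\alpha$ gives
\[
\Ch(Q_j,P_x)=\sqrt{w/k}\;H(x_j).
\]
Since $\sqrt{w/k}\geq6\eps$, every embedding that $\eps$-ranks the queries $Q_j$ satisfies \eqref{eq.rank}.
Proposition~\ref{prop.transfer} then gives
\[
M+1>B^{D/3}=m^{D/(6w)-o(1)},
\qquad\text{where}\qquad
\frac D{6w}\geq\frac{c_0J}{12}=\frac{c_0}{432\,\eps^2}.
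\]
Thus $M\geq m^{c/\eps^2}$ for large $m$, with $c:=c_0/500$.

It remains to check the sizes.
For large $m$, each document has at most $r|\mathcal T|B^w\leq m$ vectors, and the ambient dimension is $\ell B+1\leq m$.
There are at most $(2\ell B)^{2D\ell}\leq m^{2D\ell}$ documents and $B^\ell\leq m^\ell$ queries, and each query has $r$ vectors.
Taking $K(\eps)$ large enough completes the proof.
\qed

\end{document}
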